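# Sharp Robustness Guarantees for Interpolated Adversarial Training of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolated Adversarial Training (IAT) applies Mixup to adversarial examples. Its robustness has been explained by a theorem stating that the adversarial-mixup loss bounds the adversarial loss at an enlarged radius, up to Taylor remainders of unspecified size. We replace that theorem by an explicit inequality that holds for every Lipschitz network, number of classes and mixing law, and we show that it is optimal for ReLU networks. For Beta$(\alpha,\alpha)$ mixing, no remainder is needed, for any $\alpha$, once the adversarial loss is at most $(1-o(1))\,\pi^2q/(6\log\kappa)$. Here $q$ is the fraction of pairs with different labels and $\kappa$ bounds the slope of the network along the mixing segments. The constant $\pi^2/6$ is optimal. Finally, on well-separated binary data, accurately minimizing the IAT objective over $L$-Lipschitz ReLU networks gives adversarial loss $O(\epsilon+1/L)$ at attack radius $\epsilon$. In contrast, a network within $O(1/n+L^{-\alpha})$ of the optimum can have zero robust accuracy on its $n$ training points.

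**Keywords:** Adversarial Robustness, Mixup, Manifold Mixup, Lipschitz Networks

## 1. Introduction

Small, deliberately chosen perturbations can change the predictions of an accurate neural network (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) defends against them, at a cost in accuracy on clean inputs. Lamb et al. (2019) reduced this cost with IAT, which applies Mixup (Zhang et al., 2018) to both clean and adversarial examples.

IAT rarely evaluates the loss at an adversarial example itself, so its robustness needs an explanation. Theorem 1 of Lamb et al. offers one: the mixed loss is at least the adversarial loss at a larger radius, plus two error terms. These terms are Taylor remainders, and the theorem does not bound them at any fixed mixing law. A ReLU network can cross many linear regions along one mixing segment, and we will see that the remainders can be as large as the losses being compared.

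**Our contribution:** We determine what the exact adversarial-mixup loss guarantees for nonlinear networks.

- We prove a lower bound with an explicit remainder. It requires no homogeneity, centering or zero training error, and it covers any number of classes and Manifold Mixup: Section 4.2.
- We remove the remainder altogether below an explicit threshold on the adversarial loss. The threshold is uniform in $\alpha$ and depends only logarithmically on the Lipschitz constant: Section 4.2.
- We show that the lower bound is the exact infimum over ReLU networks and that the threshold has the optimal leading constant. Both remain optimal under all the hypotheses of Lamb et al.: Section 4.3.
- We prove that minimizing the full IAT objective over Lipschitz networks gives a small adversarial loss on well-separated data, and we find how accurate the minimization must be: Section 4.4.

## 2. Related Work

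**Taylor approximations of Mixup:** The closest results are Theorem 1 of Lamb et al. (2019), Theorems 3.1 and 3.3 of Zhang et al. (2021), and Theorem 2 of Lim et al. (2022). Zhang et al. compare quadratic approximations of the Mixup and adversarial losses. Lim et al. treat noisy mixing of hidden features, with a remainder that vanishes in a small-parameter limit. All three consider two classes and correctly classified training points. Carratino et al. (2022) use a related expansion to study regularization. Our inequalities concern the losses themselves, at the mixing law used in training.

**The exact Mixup objective:** Liu et al. (2023, Lemma 3.1) show that the Mixup cross-entropy is at least $(K-1)/(2K)$ for $K$ balanced classes and uniform mixing. This is the entropy floor $\mathcal H$ below, and we find the optimal term that can be added to it. Chidambaram et al. (2022) compute the Mixup-optimal classifier without a slope constraint and show that it fits the original data continuously under a non-collinearity condition. Our extremal networks follow a slope-limited version of that classifier.

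**Mixing and attacking:** Lau et al. (2021) report that mixing after the attack can reduce robustness. Theorem 4(c) shows that the objective permits such a failure even when the attack is exact.

**Margins and surrogate losses:** Converting a margin into a radius through a local Lipschitz constant is standard (Hein and Andriushchenko, 2017). Asking for the best function that relates one loss to another follows Bartlett et al. (2006).

## 3. Background

### 3.1 Adversarial Training and IAT

Let $(x_i,y_i)_{i=1}^n$ be a sample in $\mathbb R^d\times\{1,\dots,K\}$. A network $f$ gives softmax probabilities $P_y(z)$ and the loss $\ell(z,y)=-\log P_y(z)$. Let $B_i$ be the closed ball of radius $\epsilon$ around $x_i$ in the attack norm, and let $\hat x_i$ be any maximizer of $\ell(\cdot,y_i)$ on $B_i$. The adversarial loss is
$$A=\frac1n\sum_i\ell(\hat x_i,y_i).$$

Write $\hat x_{ij}(t)=(1-t)\hat x_i+t\hat x_j$ and
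$$J_{ij}(t)=(1-t)\,\ell(\hat x_{ij}(t),y_i)+t\,\ell(\hat x_{ij}(t),y_j).$$
For a random weight $\lambda\in[0,1]$, the adversarial-mixup loss is
$$\mathcal L_a=\frac1{n^2}\sum_{i,j}\mathbb E\,J_{ij}(1-\lambda).$$
The clean Mixup loss $\mathcal L_c$ is defined in the same way from $x_{ij}(t)=(1-t)x_i+tx_j$. IAT minimizes $\mathcal L=(\mathcal L_c+\mathcal L_a)/2$.

### 3.2 The Earlier Robustness Theorem

Lamb et al. consider two classes and a scalar logit $f$. They assume that every $\hat x_i$ is correctly classified, that $\sum_i\hat x_i=0$, that the norms $\|\hat x_i\|_2$ are bounded below, and that $f(\hat x_i)=\nabla f(\hat x_i)^\top\hat x_i$ and $\nabla^2f(\hat x_i)=0$. They conclude that
$$\mathcal L_a\ge\frac1n\sum_i\max_{\|\delta\|_2\le\epsilon_i^{\rm mix}}\ell(\hat x_i+\delta,y_i)+E_1+E_2.\tag{1}$$
The radius in their proof satisfies
$$\epsilon_i^{\rm mix}\le\bar t\,\frac{|f(\hat x_i)|}{\|\nabla f(\hat x_i)\|_2},\qquad \bar t:=2\,\mathbb E[\lambda(1-\lambda)]\le\tfrac12 .$$
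The terms $E_1,E_2$ are defined through functions known only to tend to zero at the origin.

## 4. Theoretical Analysis

Section 4.1 fixes notation, Section 4.2 states the bounds, Section 4.3 shows their optimality, and Section 4.4 applies them to minimizers. Appendix A contains a lemma on the mixed loss, and Appendix B contains the proofs.

### 4.1 Notation

Define the margin $M_i(z)=\log\frac{P_{y_i}(z)}{1-P_{y_i}(z)}$ and put $m_i=M_i(\hat x_i)$. Then $\ell(z,y_i)=\phi(M_i(z))$, where $\phi(v)=\log(1+e^{-v})$. With two classes, $M_i=s_if$, where $s_i\in\{\pm1\}$ is the label.

For radii $r=(r_1,\dots,r_n)$ with $r_i\ge0$, the enlarged adversarial loss is
$$A(r)=\frac1n\sum_i\ \max_{z\in B_i,\ \|\delta\|_2\le r_i}\ell(z+\delta,y_i).$$
This maximum is over a larger set than the one in (1). Let $L_i>0$ be an $\ell_2$-Lipschitz constant of $M_i$ on that set. Since $M_i\ge m_i$ on $B_i$,
$$A(r)\le\frac1n\sum_i\phi(m_i-L_ir_i).\tag{2}$$
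The same bound holds for the maximum in (1), with $L_i$ taken only on the ball that appears there.

Let $\kappa>0$ satisfy
$$M_i(\hat x_{ij}(t))\le m_i+\kappa t\qquad\text{for all }i,j\text{ and }0\le t\le\tfrac12 .\tag{3}$$
If the margins are $L$-Lipschitz and the points $\hat x_i$ have diameter at most $D$, then $\kappa=LD$ works. In particular, every ReLU network satisfies (3) for some $\kappa$.

Put $T=\min(\lambda,1-\lambda)$ and $\omega(\kappa)=\mathbb Ee^{-\kappa T}$. Let $H$ be the binary entropy in nats, and for $0\le t\le1/2$ define
$$\Lambda(t)=\log\frac{1-t}{t},\qquad\phi_t(v)=\phi(v)+tv,\qquad\bar\phi_t(v)=\phi_t\big(\min\{v,\Lambda(t)\}\big),$$
with $\Lambda(0)=\infty$. Let $q_i$ be the fraction of sample points whose label differs from $y_i$, and put
$$p_i=1-q_i-\tfrac1n,\qquad p=\min_ip_i,\qquad q=\frac1n\sum_iq_i,\qquad\mathcal H=q\,\mathbb EH(T).$$

### 4.2 The Exact Effect of IAT on Robustness

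The following function depends only on the class sizes, the mixing law and $\kappa$:
$$\Psi_i(m)=\frac{\phi(m)}n+\mathbb E\big[p_i\,\phi(m+\kappa T)+q_i\,\bar\phi_T(m+\kappa T)\big].$$

**Theorem 1.** *Let $\lambda$ have any law on $[0,1]$, and assume (3). Then, for all radii $r$,*
$$\mathcal L_a\ \ge\ \frac1n\sum_i\Psi_i(m_i)\ \ge\ A(r)+\frac1n\sum_i\big[\Psi_i(m_i)-\phi(m_i-L_ir_i)\big].\tag{4}$$
*Moreover,*
$$\mathcal L_a\ \ge\ \mathcal H+\Big(\frac1n+p\,\omega(\kappa)\Big)A.\tag{5}$$

Inequality (4) replaces $E_1+E_2$ by one-dimensional integrals. Inequality (5) separates out the floor $\mathcal H$, which training cannot reduce, and shows how the rest of the loss controls $A$.

We next determine when no remainder is needed. For this we require (3) only on average and only for small $t$:
$$\frac1n\sum_jM_i(\hat x_{ij}(t))\le m_i+\kappa t\qquad\text{for all }i\text{ and }0\le t\le\frac1{\kappa+1}.\tag{6}$$
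Define
$$\beta_\kappa=\frac{\pi^2/6-(2+\log(\kappa+1))/\kappa}{1+\log(\kappa+1)}\ \sim\ \frac{\pi^2}{6\log\kappa}\qquad(\kappa\to\infty).$$

**Theorem 2.** *Let $\lambda\sim{\rm Beta}(\alpha,\alpha)$ with any $\alpha>0$, and assume (6) with $\kappa\ge8$. Then*
$$\mathcal L_a\ge A(r)$$
*in each of the following cases.*

*(a) $A\le q\beta_\kappa$, and $L_ir_i\le\log\Big(1+\dfrac{\bar t}2\Big(\dfrac qA-\dfrac1{\beta_\kappa}\Big)\Big)$ for all $i$.*

*(b) $A/\beta_\kappa+4\sqrt A\le q$, and $L_ir_i\le\bar t\max\{m_i,0\}$ for all $i$.*

For fixed $\eta,q>0$ and large $\kappa$, both conditions on $A$ follow from
$$A\le(1-\eta)\frac{\pi^2q}{6\log\kappa}.\tag{7}$$

Part (b) gives (1) with $E_1=E_2=0$, with the local Lipschitz constant in place of the gradient norm. The two agree when the network is affine on the additional ball, and Section 4.3 shows that the replacement is necessary otherwise. Part (a) gives a larger radius at large margins. If all $m_i=m$ and $m\to\infty$ with $\alpha,\kappa,q$ fixed, it allows $L_ir_i=m-O(1)$, whereas $\bar tm\le m/2$.

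The threshold (7) decays slowly with depth. For a ReLU network with $h$ layers of spectral norm at most $R$, we can take $\log\kappa=h\log R+\log D+O(1)$.

Under the hypotheses of Section 3.2, one can also choose $\kappa$ without bounding the weights. Suppose $f$ is affine within distance $\tau D$ of each $\hat x_i$. The left side of (6) then equals $(1-t)m_i\le m_i$ for $t\le\tau$, so $\kappa=\max\{8,1/\tau\}$ is admissible.

Both theorems hold for Manifold Mixup (Verma et al., 2019), with (3) or (6) imposed on the outputs obtained by mixing at each eligible layer. Their proofs use only two further facts about mixing: $J_{ij}(t)=J_{ji}(1-t)$, and mixing a point with itself leaves its output unchanged.

### 4.3 Optimality of the Bounds

We prove optimality on every data set of the following kind.

**Assumption 1.** There are two classes of equal size, $n\ge4$, and $\|x_i\|_2=1$. For some $0<\gamma\le1/2$,
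$$\Big\|\sum_iw_ix_i\Big\|_2\ge\gamma\|w\|_1\quad\text{whenever $w$ has at most four nonzero entries.}$$
The attack is in $\ell_2$, with $0<\epsilon\le\gamma^2/4$.

Some $\gamma$ exists whenever every four inputs are linearly independent. If $|\langle x_i,x_j\rangle|\le1/4$ for $i\ne j$, Gershgorin's theorem gives $\gamma=1/4$. This allows $n$ to be exponential in $d$, and it includes the centered regular simplex for even $n\ge6$. Under Assumption 1, $q=1/2$ and all the $\Psi_i$ equal one function $\Psi$. Write $\rho=1-\epsilon$. Our ReLU networks may have biases and any finite size.

**Theorem 3.** *Suppose Assumption 1 holds. Fix any mixing law, $\kappa>0$, $m\ge-\kappa/2$ and $\eta>0$. Put $b=m/\rho$ if $m>0$, and $b=1$ otherwise. There is a ReLU network $f$, with Lipschitz constant at most $16\gamma^{-2}\max\{\kappa,1+e^{m+1}\}$, that has these properties.*

*(a) The unique optimal attacks are $\hat x_i=\rho x_i$, all $m_i$ equal $m$, condition (3) holds, and $\mathcal L_a\le\Psi(m)+\eta$.*

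*(b) If $m>0$, then $f(z)=s_ib\langle x_i,z\rangle$ in a neighborhood of $\hat x_i$.*

*(c) The clean margins satisfy $s_if(x_i)\ge m+b\epsilon$. If $m+b\epsilon\le\Lambda(\epsilon/\gamma^2)$, then $\mathcal L_c\le\Psi(m)+\eta$.*

Thus $\Psi(m)$ is exactly the infimum of $\mathcal L_a$ over ReLU networks that satisfy (3) and have all margins equal to $m$. For centered data and $m>0$, part (b) shows that the constructed networks satisfy every hypothesis in Section 3.2.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(a) If $\Pr(T=0)=0$, neither $\mathcal H$ nor the coefficient of $A$ in (5) can be increased.*

*(b) Fix $\eta>0$. For all sufficiently large $n$ and $\kappa$, and then for ${\rm Beta}(\alpha,\alpha)$ mixing with all sufficiently small $\alpha$, Theorem 3 gives a $16\kappa/\gamma^2$-Lipschitz network with $m>0$ such that*
$$A=(1+\eta)\frac{\pi^2q}{6\log\kappa}\qquad\text{and}\qquad\mathcal L_a<A.$$

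Just above the threshold (7), the remainder-free inequality therefore fails even with no additional radius.

It can also fail for the uniform mixing that Lamb et al. use in their Mixup experiments. As $m\downarrow0$ and $n,\kappa\to\infty$, Theorem 3 and inequality (11) below give $\mathcal L_a\to1/4$, while $A\to\log2$. In (1), this forces $E_1+E_2\le1/4-\log2+o(1)$.

Finally, $L_i$ cannot be replaced by $\|\nabla f(\hat x_i)\|_2$. For small $\zeta>0$, the point $(\rho-\zeta)x_1$ lies in no attack ball and on no mixing segment. A narrow piecewise linear bump there makes its loss arbitrarily large. It changes neither $\mathcal L_a$, nor the attacks, nor the network near any $\hat x_i$.

### 4.4 The Robustness of IAT Minimizers

For Beta$(\alpha,\alpha)$ mixing and balanced classes, the coefficient in (5) has order $1/n+\kappa^{-\alpha}$, which can be very small. However, the smallest achievable value of $\mathcal L-\mathcal H$ is bounded by a multiple of the same factor. The two cancel, which gives a guarantee independent of $n$ and $d$.

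Let $\mathcal F_L$ be the class of $L$-Lipschitz ReLU networks, and let $\mathcal L^*=\inf_{f\in\mathcal F_L}\mathcal L(f)$. Ties in the attack may be broken by any rule.

**Theorem 4.** *Suppose Assumption 1 holds, $\lambda\sim{\rm Beta}(\alpha,\alpha)$ and $L\ge176/\gamma^2$. Put*
$$\mu=\frac1n+L^{-\alpha},\qquad\sigma=\epsilon+\frac1L.$$
*There are constants $c,C>0$, depending only on $\alpha$ and $\gamma$, such that the following hold.*

*(a) Every $f\in\mathcal F_L$ satisfies*
$$A\le C\Big(\sigma+\frac{\mathcal L(f)-\mathcal L^*}{\mu}\Big).$$

*(b) If $n\ge L^\alpha$, every $f\in\mathcal F_L$ with $\mathcal L(f)-\mathcal L^*\le\mu\sigma$ satisfies $A\ge c\sigma$.*

*(c) Some $f\in\mathcal F_L$ with $\mathcal L(f)-\mathcal L^*\le C\mu$ classifies every $x_i$ correctly and every $\hat x_i$ incorrectly.*

The robust training error is at most $A/\log2$, so accurate minimization makes it $O(\epsilon+1/L)$. For large samples, parts (a) and (b) determine the order of the adversarial loss. Parts (a) and (c) identify $\mu$ as the scale of optimization error at which the guarantee is lost.

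## 5. Conclusion

The adversarial-mixup loss of a deep network dominates an enlarged adversarial loss, without approximation, once the adversarial loss falls below a threshold that is sharp to leading order. More generally, $\Psi$ gives the best possible comparison at a given margin and slope. This comparison proves that accurate IAT minimizers are robust on well-separated data and shows how much accuracy is required.

Like (1), our results concern the training sample. The matching constructions and Theorem 4 use two classes, Euclidean attacks and networks of unrestricted size. We do not determine whether gradient descent reaches the non-robust networks of Theorem 4(c).

## Appendix A. A Lemma on the Mixed Loss

**Lemma 1.** *Let $0\le t\le1/2$.*

*(i) The function $\phi_t$ is 1-Lipschitz and decreases on $(-\infty,\Lambda(t)]$. The function $\bar\phi_t$ is nonincreasing, and*
$$H(t)\le\bar\phi_t(v)\le\min\{\phi_t(v),\,H(t)+\phi(v)\}.$$

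*(ii) We have $\mathcal L_a=n^{-2}\sum_{i,j}\mathbb EJ_{ij}(T)$. Put $v=M_i(\hat x_{ij}(t))$. If $y_i=y_j$, then $J_{ij}(t)=\phi(v)$. Otherwise $J_{ij}(t)\ge\phi_t(v)$, with equality when $K=2$. The same statements hold for clean pairs. In particular, $\mathcal L_a,\mathcal L_c\ge\mathcal H$.*

*(iii) For $s\ge0$, $\phi(v+s)\ge e^{-s}\phi(v)$. For $v\ge0$, $\phi(v/2)^2\le\phi(v)$.*

**Proof.** (i) The case $t=0$ is immediate. For $t>0$, the derivative $\phi_t'(v)=t-(1+e^v)^{-1}$ lies in $(-1,1)$, increases, and vanishes at $\Lambda(t)$. The minimum value is $\phi(\Lambda(t))+t\Lambda(t)=H(t)$. For $v\le\Lambda(t)$, we also have $tv\le t\Lambda(t)\le H(t)$. These facts give all the claims.

(ii) Since $J_{ij}(t)=J_{ji}(1-t)$, the sum over all pairs is unchanged when $1-\lambda$ is replaced by $T$. The same-label case is the definition of $M_i$. For different labels, $P_{y_j}\le1-P_{y_i}$, with equality when $K=2$. Hence
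$$J_{ij}(t)\ge(1-t)\phi(v)+t\phi(-v)=\phi_t(v)\ge H(t).$$

(iii) Concavity gives $\log(1+e^{-s}x)\ge e^{-s}\log(1+x)$ for $x\ge0$. For the second claim, put $x=e^{-v/2}\le1$. The Cauchy–Schwarz inequality applied to $\int_0^x(1+u)^{-1}du$ gives the first step in
$$\log^2(1+x)\le\frac{x^2}{1+x}\le\frac{x^2}{1+x^2}\le\log(1+x^2).\qquad\square$$

## Appendix B. Proofs

### Proof of Theorem 1

Fix $i$ and $t\le1/2$. The pair $j=i$ contributes $\phi(m_i)$. By (3) and Lemma 1, each of the other $np_i$ pairs with the same label contributes at least $\phi(m_i+\kappa t)$. Each of the remaining $nq_i$ pairs contributes at least $\bar\phi_t(m_i+\kappa t)$.

Averaging proves the first inequality in (4), and (2) proves the second. Lemma 1(i) and (iii) give
$$\Psi_i(m)\ge q_i\,\mathbb EH(T)+\big(1/n+p_i\,\omega(\kappa)\big)\phi(m),$$
which proves (5). $\square$

### Proof of Theorem 2

Write $k=\kappa+1$ and $\beta=\beta_\kappa$. Since $k\ge9$, the numerator of $\beta$ is at least $1$ and its denominator is at most $k/2$. Thus $\beta\ge2/k$. Define
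$$u(t)=H(t)\,\mathbf 1\{t>1/k\},\qquad v(t)=\min\{1,kt\},\qquad J(t)=n^{-2}\sum_{i,j}J_{ij}(t).$$

For $t\le1/k$, drop the second term of $J_{ij}$ and apply Jensen's inequality in $j$. By (6) and Lemma 1(iii),
$$J(t)\ge\frac{1-t}n\sum_i\phi(m_i+\kappa t)\ge(1-t)e^{-\kappa t}A\ge(1-kt)A.$$
For $t>1/k$, use $J(t)\ge qH(t)$. Together these give
$$\mathcal L_a-A\ge q\,\mathbb Eu(T)-A\,\mathbb Ev(T).\tag{8}$$

We compare the two expectations uniformly in $\alpha$. Let $\nu(dt)=dt/(t(1-t))$ on $(0,1/2]$. Direct integration gives
$$\int v\,d\nu=\log k+(k-1)\log\frac k{k-1}\le1+\log k,\qquad\int H\,d\nu=\int_0^1\frac{-\log t}{1-t}\,dt=\frac{\pi^2}6.$$
Since $H(t)\le t(1+\log(1/t))$, we also have $\int_0^{1/k}H\,d\nu\le(2+\log k)/\kappa$. Therefore $\int(u-\beta v)\,d\nu\ge0$.

The ratio $u/v$ is nondecreasing. Hence $u-\beta v$ is nonpositive before some point $t_*$ and nonnegative after it. The density $g$ of $T$ with respect to $\nu$ is proportional to $(t(1-t))^\alpha$, so it is increasing. It follows that
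$$\mathbb E[u(T)-\beta v(T)]=\int(u-\beta v)\,g\,d\nu\ge g(t_*)\int(u-\beta v)\,d\nu\ge0.$$

Next, $H(t)\ge2t(1-t)$ implies $2t(1-t)\le u(t)+(2/k)v(t)$. Taking expectations and using $2/k\le\beta$ gives $\bar t\le2\,\mathbb Eu(T)$. When $A\le q\beta$, inequality (8) therefore yields
$$\mathcal L_a\ge A+\frac{\bar t}2\Big(q-\frac A\beta\Big).\tag{9}$$

In case (a), inequality (2) and Lemma 1(iii) bound $A(r)$ by $A\exp(\max_iL_ir_i)$. This is at most the right side of (9).

In case (b), convexity and Lemma 1(iii) give, for $m\ge0$,
$$\phi((1-\bar t)m)\le(1-2\bar t)\phi(m)+2\bar t\,\phi(m/2)\le\phi(m)+2\bar t\sqrt{\phi(m)}.$$
If $m_i<0$, then $r_i=0$. So (2) and concavity of the square root give $A(r)\le A+2\bar t\sqrt A$. By the hypothesis on $A$, this is at most the right side of (9). $\square$

### Proof of Theorem 3

Call a function *piecewise linear* if it is continuous and has finitely many affine pieces. Every such function from $\mathbb R^d$ to $\mathbb R$ is computed by a ReLU network (Arora et al., 2018, Theorem 2.1), so it suffices to construct one. Put
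$$S=2\max\{\kappa,1+e^{m+1}\},\qquad W=2S/\gamma^2,\qquad t_0=\epsilon/\gamma^2.$$
Then $m\le S/2$, $b\le S\le W/8$, $t_0\le1/4$ and $\rho\ge15/16$. Fix a polyhedral norm $N$ with $\|\cdot\|_2\le N\le\frac43\|\cdot\|_2$.

*Step 1: the margins along a segment.* On $[0,1/2]$, let
$$Q^=(t)=m+\kappa t,\qquad Q_0(t)=\min\{m+\kappa t,\Lambda(t)\}.$$
Then $Q_0(0)=m$ and $Q_0(1/2)=0$. Wherever $\Lambda(t)\le m+\kappa t$, either $t\ge1/\kappa$ or $1/t=1+e^{\Lambda(t)}\le1+e^{m+1}$. At such points $|\Lambda'(t)|\le2/t\le S$, so $Q_0$ is $S$-Lipschitz.

Let $Q^{\ne}$ be the minimum of $Q^=$ and a piecewise linear interpolant of $Q_0$ on a fine grid. It is $S$-Lipschitz, has the same endpoint values as $Q_0$, and can be taken uniformly within $\eta/2$ of $Q_0$. For $i\ne j$, put $Q_{ij}=Q^=$ if $s_i=s_j$, and $Q_{ij}=Q^{\ne}$ otherwise.

*Step 2: extension to $\mathbb R^d$.* Let $\Sigma$ be the set of probability vectors in $\mathbb R^n$ with at most two nonzero entries. Define
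$$\Phi((1-t)e_i+te_j)=s_iQ_{ij}(t),\qquad0\le t\le1/2.$$
The definitions agree at vertices and midpoints.

View $\Sigma$ as a complete graph with edges of length one. Any $w,w'\in\Sigma$ are joined by a path of length at most $\|w-w'\|_1$. This is clear on a common edge. On adjacent edges, pass through the common vertex. On disjoint edges, pass through the nearest endpoints, which gives length at most $2=\|w-w'\|_1$. Hence $\Phi$ is $S$-Lipschitz in $\ell_1$.

Write $Xw=\sum_iw_ix_i$ and $\Gamma=\{\theta Xw:\theta\in\{\rho,1\},\ w\in\Sigma\}$. Since $|\theta-\theta'|\le\|\theta w-\theta'w'\|_1$, Assumption 1 gives
$$\|\theta Xw-\theta'Xw'\|_2\ge\gamma\|\theta w-\theta'w'\|_1\ge\frac{\gamma\rho}2\|w-w'\|_1.$$
So each point of $\Gamma$ determines $(\theta,w)$, and $F(\theta Xw)=\Phi(w)$ is $2S/(\gamma\rho)$-Lipschitz on $\Gamma$. Extend it by the formula of McShane (1934):
$$F(z)=\min_{z'\in\Gamma}\Big[F(z')+\frac{2S}{\gamma\rho}N(z-z')\Big].$$
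The extension has Lipschitz constant at most $3S/\gamma\le W$. It is piecewise linear, because $\Gamma$ is a finite union of segments on which $F$ is affine, and the minimum over each segment is the value of a linear program with parameter $z$.

*Step 3: fixing the attacks.* Put $\xi_i(z)=\langle x_i,z\rangle-\rho$ and $g_i=m+\min\{b\xi_i,W\xi_i\}$. Define the $W$-Lipschitz piecewise linear function
$$f_0=\min\Big\{\max\Big\{F,\ \max_{k:s_k=1}g_k\Big\},\ -\max_{k:s_k=-1}g_k\Big\}.$$
Assumption 1 implies $\langle x_i,x_k\rangle\le1-2\gamma^2$ for $k\ne i$.

On $B_i$, we have $0\le\xi_i\le2\epsilon$, with $\xi_i=0$ only at $\rho x_i$. For $k\ne i$, we have $\xi_k\le2\epsilon-2\gamma^2\le-\frac32\gamma^2$ there, so $g_i+g_k\le2m+2b\epsilon-3S<0$. It follows that
$$s_if_0\ge m+b\xi_i\quad\text{on }B_i.\tag{10}$$

Now take $z=\theta Xw\in\Gamma$. If $\theta=\rho$, or if $\theta=1$ and $1-w_k\ge t_0$, then $\xi_k(z)\le-\gamma^2(1-w_k)$. In those cases,
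$$g_k(z)\le m-2S(1-w_k)\le s_k\Phi(w),$$
because $s_k\Phi(e_k)=m$ and $\|w-e_k\|_1=2(1-w_k)$. Consequently,
$$s_if_0(\rho x_{ij}(t))=Q_{ij}(t)\qquad(i\ne j,\ 0\le t\le1/2).$$
Together with (10), this shows that $\rho x_i$ is the unique optimal attack, that $m_i=m$, and that (3) holds. Lemma 1 gives $\mathcal L_a\le\Psi(m)+\eta/2$.

Inequality (10) also gives the clean margins in (c). On a clean half-segment, the preceding comparison applies to every $k\ne i$, and to $k=i$ when $t\ge t_0$. So $s_if_0(x_{ij}(t))=Q_{ij}(t)$ for $t_0\le t\le1/2$. For $t<t_0$, we have $g_i\le m+b\epsilon$, and hence
$$Q_{ij}(t)\le s_if_0(x_{ij}(t))\le\max\{Q_{ij}(t),\,m+b\epsilon\}.$$
If $m+b\epsilon\le\Lambda(t_0)$, Lemma 1(i) shows that this increase in margin does not increase the loss of any pair. Thus $\mathcal L_c\le\Psi(m)+\eta/2$.

*Step 4: making the network affine near the attacks.* For small $\zeta>0$, let
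$$h_i=s_i(m+b\xi_i),\qquad\psi_i(z)=2(W+b)\max\{N(z-\rho x_i)-\zeta,\,0\},$$
and let $U_i=\{z:N(z-\rho x_i)\le2\zeta\}$. Choose $\zeta$ so that the $U_i$ are disjoint, and so that $U_i$ meets no other attack ball, no clean segment, and no adversarial half-segment starting at another point. This is possible because these finitely many compact sets do not contain $\rho x_i$.

On $U_i$, let $f$ be the median of $f_0$, $h_i-\psi_i$ and $h_i+\psi_i$. Elsewhere let $f=f_0$. Since $|f_0(z)-h_i(z)|\le(W+b)N(z-\rho x_i)$, the definitions agree on the boundary of $U_i$. So $f$ is piecewise linear, with Lipschitz constant at most $b+\frac83(W+b)\le4W$, which is the stated bound. It equals $h_i$ near $\rho x_i$, which proves (b).

On $U_i$, the value of $f$ lies between $f_0$ and $h_i$, so (10) is preserved. Condition (3) is preserved because $s_ih_i\le m$ on the adversarial segments. The clean segments are unchanged. Finally, $|f-f_0|\le2(W+b)\zeta$, which is at most $\eta/2$ for small $\zeta$. This proves (a) and (c). $\square$

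### Proof of Corollary 1

Lemma 1(i) and $\phi(v)\le e^{-v}$ give
$$\Psi(m)-\mathcal H\le\frac{\phi(m)}n+\Big(1-\frac1n\Big)\mathbb E\phi(m+\kappa T)\le\Big(\frac1n+\omega(\kappa)\Big)e^{-m}.\tag{11}$$

(a) As $m\to\infty$, the ratio $\phi(m+\kappa T)/\phi(m)\le1$ tends to $e^{-\kappa T}$. Also,
$$0\le\frac{\bar\phi_T(m+\kappa T)-H(T)}{\phi(m)}\le\mathbf 1\{\Lambda(T)>m\}\to0\quad\text{almost surely.}$$
By dominated convergence, $(\Psi(m)-\mathcal H)/\phi(m)\to1/n+p\,\omega(\kappa)$, and in particular $\Psi(m)\to\mathcal H$. Now apply Theorem 3(a).

(b) Choose $m$ with $\phi(m)=(1+\eta)\pi^2/(12\log\kappa)$. Then $m=\log\log\kappa+O(1)$, so $m>0$ and $1+e^{m+1}\le\kappa$ for large $\kappa$. Put $\tau=(\log\kappa)/\kappa$. For $t\ge\tau$, we have $\phi(m+\kappa t)\le e^{-m}/\kappa\le2\phi(m)/\kappa$. The first inequality in (11) gives
$$\Psi(m)-\phi(m)\le\tfrac12\,\mathbb EH(T)-\Big(1-\frac1n\Big)\Big(1-\frac2\kappa\Big)\phi(m)\Pr(T\ge\tau).$$
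Let $\nu$ be as in the proof of Theorem 2. As $\alpha\downarrow0$, dominated convergence gives
$$\frac{\mathbb EH(T)}{\Pr(T\ge\tau)}\to\frac{\int H\,d\nu}{\nu([\tau,1/2])}=\frac{\pi^2}{6\Lambda(\tau)}.$$
Since $\Lambda(\tau)\sim\log\kappa$, we obtain $\Psi(m)<\phi(m)$ for large $n,\kappa$ and then small $\alpha$. Apply Theorem 3 with a tolerance smaller than this gap. $\square$

### Proof of Theorem 4

Constants below depend only on $\alpha,\gamma$ and may change between lines. The density of $T$ is within constant factors of $t^{\alpha-1}$ on $(0,1/2]$. Thus $\omega(\kappa)$ is within constant factors of $\kappa^{-\alpha}$ for $\kappa\ge1$. Put $\kappa_0=\gamma^2L/44\ge4$.

(a) Let $t_1=\max\{\epsilon/\gamma^2,1/\kappa_0\}\le1/4$. Apply Theorem 3 with $\kappa=\kappa_0$ and $m=\rho\Lambda(t_1)>0$. Since $e^m\le\kappa_0-1$, the Lipschitz constant is at most $16e\kappa_0/\gamma^2\le L$. Also $m+b\epsilon=\Lambda(t_1)\le\Lambda(\epsilon/\gamma^2)$, so the bounds on both $\mathcal L_a$ and $\mathcal L_c$ apply. Since $t_1\ge\epsilon$,
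$$e^{-m}\le\tfrac43\,t_1^{1-\epsilon}\le\tfrac43\,\epsilon^{-\epsilon}t_1\le2t_1\le C\sigma.$$
Letting the tolerance tend to zero and using (11) gives
$$\mathcal L^*-\mathcal H\le C\mu\sigma.\tag{12}$$

Conversely, every $f\in\mathcal F_L$ satisfies (3) with $\kappa=3L$, because $\|\hat x_i-\hat x_j\|_2\le2+2\epsilon\le3$. We have $p\ge1/4$ and $\mathcal L_c\ge\mathcal H$. Hence (5) gives $\mathcal L(f)-\mathcal H\ge c\mu A$. Combining this with (12) proves (a).

(b) Put $Y=\log\big(\sigma/(16e^2A)\big)$. It suffices to show $Y\le C$, so assume $Y>0$. Since $\sigma<1$, this implies $A\le1/2$. At least half of the indices satisfy $\phi(m_i)\le2A$, and for these $e^{-m_i}\le e^{2A}-1\le4A$.

Fix such an $i$, any $j$ with the other label, and $t\in[\sigma/4,\sigma/2]$. The point $x_{ij}(t)$ is within $2t\le\sigma$ of $x_i$, and so within $1/L$ of $B_i$. Its margin $v$ is therefore at least $m_i-1$. Consequently,
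$$\phi_t(v)-H(t)\ge t\big(v-1-\log(1/t)\big)\ge\sigma Y/4.$$
These pairs make up at least a quarter of all pairs, and every other pair contributes nonnegatively to $\mathcal L_c-\mathcal H$. Since $\Pr(\sigma/4\le T\le\sigma/2)\ge c\sigma^\alpha$,
$$\mathcal L_c-\mathcal H\ge c\,\sigma^{1+\alpha}Y.$$

On the other hand, $n\ge L^\alpha$ gives $\mu\le2\sigma^\alpha$. By (12) and the hypothesis on $f$,
$$\mathcal L_c-\mathcal H\le2(\mathcal L(f)-\mathcal H)\le C\sigma^{1+\alpha}.$$
Thus $Y\le C$.

(c) Apply Theorem 3 with $\kappa=\kappa_0$, $m=-\epsilon/2$ and tolerance $\mu$. The network lies in $\mathcal F_L$ because $1+e^{m+1}\le4\le\kappa_0$. Its adversarial margins equal $-\epsilon/2$, and its clean margins are at least $\epsilon/2$. Since $m+b\epsilon=\epsilon/2\le\log3\le\Lambda(\epsilon/\gamma^2)$, both loss bounds apply. By (11), $\mathcal L(f)\le\mathcal H+C\mu\le\mathcal L^*+C\mu$. $\square$
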